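\documentclass[11pt,letterpaper]{article}
\usepackage[textwidth=6.5in,textheight=8.5in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{A sharp limit on the gain from randomized and adaptive surrogate monitoring under independent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitoring a surrogate such as recurrence sharpens the estimation of a causal survival effect, but it is costly. The time at which monitoring stops can be randomized, tailored to each patient's history, or revised as the study's data accrue. We determine how much all of this can gain over one deterministic stopping rule. We assume that censoring is independent of the event history given baseline variables, that monitoring does not affect outcomes, and that monitoring is stopped permanently at one of finitely many review times, without knowledge of future censoring. Let $g$ be a lower bound on the conditional probability of being uncensored at the target time. We construct by backward induction a single rule with an explicit efficient influence function. For a given expected budget, no protocol and no estimator improves on its local asymptotic minimax risk by more than the factor $\kappa(g)=(1-g)^2/\{g\log^2(1/g)\}$. This factor equals $1.04$ at $g=1/2$, holds for general surrogate processes and bounded costs, and cannot be lowered even within illness--death models. The proof rests on a sharp inequality that bounds efficiency under random monitoring by the efficiencies of deterministic rules. When the propensity score and censoring law are known, two-stage protocols attain the risk of the best rule and the exact minimax risk without smoothness conditions.
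\end{abstract}

\section{Introduction}

A patient who is censored before death contributes more to a survival analysis if we also know whether the disease had returned. That knowledge requires scans and clinic visits, whereas vital status is cheap to follow. Studies therefore often end recurrence monitoring early. The investigator has to decide whom to monitor and for how long, and would like to know that no other use of the same budget does much better.

The value of a surrogate that is recorded throughout follow-up is well understood \citep{rr,fs,mt,cl,mukhin}. \citet{du} considered monitoring that ends at a common cutoff $b$. They found the efficiency bound $\V_b$ for a causal survival effect and an exact formula for its dependence on $b$. They left open both random monitoring times and schedules that respond to a patient's history. A recommendation on design cannot be read from the curve $b\mapsto\V_b$ until these alternatives are accounted for.

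The difficulty is that random monitoring makes the data non-monotone. One patient has the longer recurrence record and another the longer mortality record. Pooling such patients can give more information than the sum of what each group gives alone, and the efficient influence function is characterized by an operator equation. This is familiar from bivariate censoring \citep{vdl}, non-monotone missingness \citep{berrett,xu}, and tests with no direct effect on the outcome \citep{liu}. For finitely many means with known covariance, the best mixture of measurement patterns can be found by convex programming \citep{elfving,su,multippi}. For treatment allocation, adaptive designs obey the efficiency bound of a non-adaptive one \citep{armstrong,lsl}. None of these results says how much is lost by using one simple monitoring rule.

We answer this question under conditionally independent censoring, for monitoring that does not affect outcomes and that stops permanently at one of finitely many review times. Suppose every patient has conditional probability at least $g=e^{-\Lambda}$ of being uncensored at the target time, and put
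\begin{equation}\label{kappa}
\kappa(g)=\frac{(1-g)^2}{g\log^2(1/g)}=\left\{\frac{\sinh(\Lambda/2)}{\Lambda/2}\right\}^2=1+\frac{\Lambda^2}{12}+O(\Lambda^4).
\end{equation}
Theorem~\ref{t1} shows that the explicit bounds for deterministic rules determine the bound under any randomized rule to within the factor $\kappa(g)$. Theorem~\ref{t2} shows that one deterministic rule is within the same factor of every protocol with the same expected cost. The competing protocol may base each enrolment and stopping decision on everything observed so far on all patients, and may be paired with any estimator. Theorem~\ref{t3} shows that the factor is best possible.

When treatment and censoring probabilities are known, Theorem~\ref{t4} shows that a small pilot suffices to attain the risk of the best rule, and also the exact minimax risk. The main tool is an inequality for increasing families of operators. It improves the constant $\cosh^2(\Lambda/2)$ given by the inequality of \citet{kant}, which we show is the sharp constant when schedules are not nested.

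\section{Setup and notation}

\subsection{Notation}

Let $X$ be a vector of baseline covariates, $A\in\{0,1\}$ the treatment and $T$ the time to death. The surrogate is a c\`adl\`ag Euclidean-valued process $Z$ that is held constant after $T$, and $Z(0)$ is part of $X$. It may describe a multistate process, recurrent events or biomarkers. In the \emph{illness--death model}, $Z(u)=I(R\le u\wedge T)$ for a recurrence time $R$. Follow-up ends by $t_{\max}$. For a fixed $t\le t_{\max}$ the estimand is
\[
\theta=\pr\{T(1)\ge t\}-\pr\{T(0)\ge t\},
\]
where $T(a)$ is the potential survival time under treatment $a$.

Monitoring can be stopped at review times $0=b_0<b_1<\dots<b_m\le t_{\max}$. The grid is arbitrary and our constants do not depend on it. If monitoring stops at $b_j$ and mortality follow-up ends at $c$, the record is
\[
O_j(c)=\big(X,\ A,\ T\wedge c,\ I(T\le c),\ b_j\wedge c\wedge T,\ Z(\cdot\wedge b_j\wedge c)\big).
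\]
The full data are $W=O_m(t_{\max})$, with unrestricted law $P$. With censoring time $C\in[0,t_{\max}]$, the observed record is $O_j=(C,O_j(C))$. Including $C$ for patients who die first changes no bound, because its conditional law given the rest of the record does not involve $P$. It can be simulated when the censoring law is known.

Write $H_j=O_j(b_j)$ for the history at review $j$. A \emph{rule} is an index $\tau(W)\in\{0,\dots,m\}$ such that $I(\tau=j)$ is a function of $H_j$. A \emph{randomized rule} is a vector $p=(p_0,\dots,p_m)$ of probabilities summing to one, where $p_j$ is a function of $H_j$. It stops at an index $B$ with $\pr(B=j\mid W,C)=p_j$. Decisions made after censoring do not affect the record, so such rules can be implemented. As usual \citep{bc}, we write
\begin{equation}\label{quant}
B=\tau_U,\qquad \tau_u=\min\{j:p_0+\dots+p_j\ge u\},
\end{equation}
with $U$ independent and uniform on $(0,1]$. Each $\tau_u$ is a rule, and $\tau_u$ increases with $u$.

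Finally, let $e_a(X)=\pr(A=a\mid X)$, $\mu_a(X)=\pr(T\ge t\mid X,A=a)$ and $G(u)=\pr(C\ge u\mid X,A)$. The inner product of $L^2(P)$ is $\ip{\cdot}{\cdot}$.

\subsection{Assumptions and identification}

\begin{assumption}[Unconfoundedness]\label{a1}
$T=T(A)$, and $T(a)\perp A\mid X$ for $a=0,1$.
\end{assumption}

\begin{assumption}[Independent censoring and passive monitoring]\label{a2}
$C\perp W\mid X,A$, and monitoring decisions do not affect $(W,C)$.
\end{assumption}

\begin{assumption}[Overlap]\label{a3}
There are constants $\epsilon_e,g_0>0$ and $0<g<1$ such that $e_a(X)\ge\epsilon_e$, $G(t)\ge g$ and $G(t_{\max})\ge g_0$.
\end{assumption}

These are the conditions of \citet{du}, stated for a general surrogate. The constant $g_0$ is used only in Theorem~\ref{t4}. They give $\theta=E(Y)$, where $Y=(2A-1)I(T\ge t)/e_A(X)$. The full-data efficient influence function is
\[
D=\mu_1(X)-\mu_0(X)-\theta+\frac{2A-1}{e_A(X)}\{I(T\ge t)-\mu_A(X)\},
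\]
and we suppose that $\sigma^2=E(D^2)>0$.

A full-data score $h$ induces the observed score $E(h\mid O_B)$. The information operator is $\I_ph=E\{E(h\mid O_B)\mid W\}$, and the semiparametric efficiency bound \citep[Section~25.5]{vdv} is
\begin{equation}\label{bound}
\V(p)=\sup_{h\in L^2(P)}\{2\ip hD-\ip h{\I_ph}\}.
\end{equation}
It is the same whether or not $e_a$ and $G$ are known. For a rule $\tau$ we write $\I_\tau$ and $\V_\tau$, and for the constant rule $\tau=j$ we write $\V_j$.

\section{Semiparametric efficiency analysis}

\subsection{A single monitoring rule}

Under one rule the stopped surrogate is a time-dependent covariate, so the theory of \citet{rr} applies. We record the result in the form needed later. Let $Q_\tau(u)=E\{D\mid O_\tau(u)\}$ and $\gamma(u)=1/G(u)$.

\begin{proposition}\label{p1}
Under Assumptions~\ref{a1}--\ref{a3}, the efficient influence function and bound for a rule $\tau$ are
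\[
\psi_\tau=\gamma(C\wedge t)Q_\tau(C\wedge t)-\int_{[0,C\wedge t)}Q_\tau\,d\gamma,
\qquad
\V_\tau=\sigma^2+E\int_{[0,t)}(D-Q_\tau)^2\,d\gamma .
\]
Moreover $\sigma^2\le\V_\tau\le\sigma^2/g$, and $\V_\tau$ is nonincreasing in $\tau$.
\end{proposition}

For a common cutoff in the illness--death model, these formulas give Theorem~2 and the gain identity in Theorem~3 of \citet{du}.

\subsection{Randomized monitoring}

Let $F$ be the distribution function of $\V_{\tau_U}$, with $\tau_U$ as in \eqref{quant}. Define
\[
\underline\V(p)=\frac g{1-g}\int_{\sigma^2}^{\sigma^2/g}\frac{dv}{g+(1-g)F(v)},
\qquad
\overline\V(p)=\left(\int_0^1\frac{du}{\V_{\tau_u}}\right)^{-1}.
\]
Both are explicit by Proposition~\ref{p1}.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a3}, every randomized rule satisfies
\[
\underline\V(p)\ \le\ \V(p)\ \le\ \overline\V(p)\ \le\ \kappa(g)\,\underline\V(p).
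\]
\end{theorem}

The main assertion is the first inequality. It limits the benefit of pooling differently monitored patients, whatever the dependence between surrogate and survival. The quantity $\overline\V(p)$ is the variance of the influence function $\overline\V(p)\,\psi_{\tau_U}/\V_{\tau_U}$, which combines the single-rule analyses by inverse-variance weighting. That explicit combination therefore has efficiency at least $1/\kappa(g)$.

If $B$ is independent of the data, the $\tau_u$ are common cutoffs and $F$ is the law of $\V_B$. The surrogate then has its own random censoring time, and the curve of \citet{du} gives the efficiency bound to within $\kappa(g)$. The benefit of pooling can also be compared with the whole benefit of monitoring, $\V_0-\V_m$.

\begin{corollary}\label{c1}
Under Assumptions~\ref{a1}--\ref{a3},
\[
0\le\int_0^1\V_{\tau_u}\,du-\V(p)\le\frac{1-g^{1/2}}{1+g^{1/2}}\,(\V_0-\V_m).
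\]
\end{corollary}

\subsection{Efficiency comparison under a budget}

A patient with record $o$ costs $k(o)$, where $k$ is known and $0<k_{\min}\le k\le k_{\max}<\infty$. An example is an enrolment fee plus a charge for each month of monitoring. Let $K(p)=E\,k(O_B)$ and $K_\tau=E\,k(O_\tau)$. A budget $M$ pays for about $M/K(p)$ patients, so the variance bound is $\V(p)K(p)/M$. Define
\[
\R^\circ=\inf_\tau\V_\tau K_\tau,\qquad \R^*=\inf_p\V(p)K(p).
\]

The first problem is solved by backward induction. For $\lambda>0$ put
\[
\Upsilon_j=E\left\{\int_{[0,t)}(D-Q_j)^2\,d\gamma+\lambda k(O_j)\Bigm|H_j\right\},
\qquad
\Xi_m=\Upsilon_m,\quad \Xi_j=\min\{\Upsilon_j,E(\Xi_{j+1}\mid H_j)\}.
\]

\begin{proposition}\label{p2}
Under Assumptions~\ref{a1}--\ref{a3}, the function $\lambda\mapsto(\sigma^2+E\,\Xi_0)^2/(4\lambda)$ attains its minimum, which equals $\R^\circ$. At a minimizing $\lambda$, the rule $\tau^\circ=\min\{j:\Xi_j=\Upsilon_j\}$ satisfies $\V_{\tau^\circ}K_{\tau^\circ}=\R^\circ$.
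\end{proposition}

We compare $\tau^\circ$ with general \emph{protocols}. There is a finite pool of potential patients, of any size, with independent copies of $(W,C)$ and fixed calendar entry dates. At an entry date the protocol decides whether to enrol the patient, before seeing any of that patient's data. At each of the patient's review times it decides whether to stop monitoring. Every decision may be any measurable function of an independent random seed and of all data accrued by that date on all enrolled patients. Simultaneous decisions are taken in a fixed order. Patients may overlap in time, and future censoring times are not revealed.

\begin{theorem}\label{t2}
Suppose Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] $\R^\circ/\kappa(g)\le\R^*\le\R^\circ$.
\item[(b)] For every $\delta>0$ there are $a>0$ and a submodel $dP_\varepsilon=(1+\varepsilon h)\,dP$, with $h$ bounded and with $e_1$ and $G$ unchanged, for which the following holds for all large $M$. If a protocol has expected total cost at most $M$ under each $P_\varepsilon$ with $|\varepsilon|\le aM^{-1/2}$, then every estimator $\hat\theta$ satisfies
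\[
\sup_{|\varepsilon|\le aM^{-1/2}}M\,E_\varepsilon\{\hat\theta-\theta(P_\varepsilon)\}^2\ \ge\ \R^*-\delta\ \ge\ \frac{\V_{\tau^\circ}K_{\tau^\circ}}{\kappa(g)}-\delta .
\]
\end{enumerate}
\end{theorem}

Thus randomization, adaptation across patients and more elaborate estimation together reduce the risk of $\tau^\circ$ by at most the factor $\kappa(g)$.

The conclusion is simplest in the illness--death model with no monitoring cost after recurrence. The history of an event-free patient is then a function of $(X,A)$, and monitoring after recurrence adds nothing. Every rule is therefore equivalent to a cutoff $b(X,A)$. So the design of \citet{du}, with the cutoff chosen from baseline variables, is within $\kappa(g)$ of every protocol.

\begin{theorem}\label{t3}
For every $g\in(0,1)$ and $m\ge1$ there is an illness--death model that satisfies Assumptions~\ref{a1}--\ref{a3}, has no covariates, and has cost linear in the event-free time under monitoring, such that:
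\begin{enumerate}
\item[(a)] $\V(p)=\underline\V(p)$ whenever $B$ is independent of the data;
\item[(b)] as $m\to\infty$, $\R^\circ/\R^*\to\kappa(g)$, and $\overline\V(p)/\V(p)\to\kappa(g)$ for uniform $B$.
\end{enumerate}
For $m=1$, the upper bound of Corollary~\ref{c1} is attained.
\end{theorem}

Since $\kappa(g)\to\infty$ as $g\to0$, randomization can be arbitrarily valuable under very heavy censoring. The constant also depends on monitoring being stopped only once. To cover intermittent visits or a choice among tests, define a \emph{schedule} to be any family of records $O^i(c)$, $0\le c\le t_{\max}$, with these properties: each is a function of $W$, each contains $O_0(c)$, and $O^i(c)$ is a function of $O^i(c')$ for $c<c'$. Let $\V^i$ be its efficiency bound.

\begin{proposition}\label{p3}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, and each patient is independently assigned one of $N$ schedules with fixed probabilities $\pi_1,\dots,\pi_N$. The resulting bound $\V$ satisfies
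\[
\V\le\Big(\sum_i\pi_i/\V^i\Big)^{-1}\le\frac{(1+g)^2}{4g}\,\V ,
\]
and the constant cannot be lowered.
\end{proposition}

\section{Two-stage estimation}

The optimal designs depend on the unknown $P$. We now show that they can be learned at negligible first-order cost when $e_1$ and $G$ are known.

A \emph{candidate} consists of a randomized rule $p$ with $p_m$ bounded away from zero, a bounded function $\phi$ of the record, and a bounded function $q(X)$. Put $Y_q=Y-\{A-e_1(X)\}q(X)$ and
\begin{equation}\label{Phi}
\Phi=\phi(O_B)+\frac{I(B=m,\ C=t_{\max})}{p_m\,G(t_{\max})}\big[Y_q-E\{\phi(O_B)\mid W\}\big].
\end{equation}
The conditional expectation involves only $p$ and $G$, and $W$ is observed when the indicator equals one. Hence $\Phi$ can be computed. Also $E(\Phi\mid W)=Y_q$, so $\Phi$ is unbiased for $\theta$ under every $P$.

A \emph{deterministic candidate} uses a rule $\tau$ instead of $p$. Its function $\phi$ depends only on $(C\wedge t,O_\tau(C\wedge t))$, and the weight in \eqref{Phi} is replaced by $I(C\ge t)/G(t)$. The bracket is then a function of $O_\tau(t)$, so $\Phi$ is again computable and unbiased.

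Section~A.8 fixes a countable list of candidates of each kind. Given one of the lists, keep those of its first $\lfloor\log M\rfloor$ members whose known bound on $|\Phi|$ is at most $\log M$. Monitor a pilot of $\lceil M^{1/2}\rceil$ patients through $b_m$. From their records, simulate each retained candidate and compute the sample variance $\hat v$ of $\Phi$ and the mean cost $\hat K$. Select the candidate that minimizes $\hat v\hat K$. Then enrol $\lfloor(M-M^{7/8})/\hat K\rfloor$ new patients under its rule, and let $\hat\theta$ be their average of $\Phi$.

\begin{theorem}\label{t4}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, and $e_1$ and $G$ are known. For all large $M$ and every $P$, the estimator is unbiased and the expected total cost is at most $M$. For every $P$ and every sequence $\rho_M\to0$,
\[
\limsup_{M\to\infty}\ \sup_{\|P'-P\|_{\rm TV}\le\rho_M}M\,E_{P'}\{\hat\theta-\theta(P')\}^2\ \le\ \R^*,
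\]
where $P'$ ranges over laws with the known propensity score and $\R^*$ is evaluated at $P$. With deterministic candidates, the same holds with $\R^\circ$ in place of $\R^*$.
\end{theorem}

Theorems~\ref{t2} and~\ref{t4} together identify $\R^*$ as the exact local asymptotic minimax risk over all protocols, when $e_1$ and $G$ are known. The search over a list establishes attainability and is not meant as an algorithm for small samples. For a given common cutoff in the illness--death model, the cross-fitted estimator of \citet{du} handles unknown $e_1$ and $G$ under their rate conditions.

\section{Numerical illustration}

Table~\ref{tab} evaluates the constants. At $g=1/2$, monitoring itself can halve the variance, as it does in the models of Theorem~\ref{t3}. Yet $\tau^\circ$ needs at most about $4.1\%$ more budget to match any other protocol. At $g=0.1$ it can need about $53\%$ more.

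\begin{table}[htbp]
\centering
\caption{Sharp constants as functions of $g$, computed from their formulas.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$g$ & 0.9 & 0.7 & 0.5 & 0.3 & 0.1\\
\midrule
Stopping rules, $\kappa(g)$ & 1.001 & 1.011 & 1.041 & 1.127 & 1.528\\
General schedules, $(1+g)^2/(4g)$ & 1.003 & 1.032 & 1.125 & 1.408 & 3.025\\
Fraction in Corollary~\ref{c1} & 0.026 & 0.089 & 0.172 & 0.292 & 0.519\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Under moderate independent censoring, the choice of how long to monitor a surrogate reduces, up to a few per cent, to an optimal stopping problem with an explicit reward. The bounds are worst cases over $P$, so the loss in a given study may be smaller. They concern one target at a time, and they do not cover censoring that depends on the surrogate.

The exclusion of future censoring times is necessary. Take the model of Section~A.6 with $m=1$, for which $\R^\circ=1$. Suppose that $C$ is known at entry and that only patients with $C<t$ are monitored. Then $D$ is a function of every record, so the efficiency bound is $\sigma^2=1$, while the mean cost is $g+(1-g)^2$. At $g=1/2$ the product is $0.75$, which is below $1/\kappa(g)\approx0.96$. Known administrative censoring dates can therefore be worth more than all the adaptation considered here. We do not know the sharp constant for protocols that use them.

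\section*{Supplementary material}

\subsection*{A.1\quad Scores and information operators}

\begin{lemma}\label{l1}
For each $h\in L^2(P)$ there is a function $s_h$ of the record such that $E(h\mid O_\tau)=s_h(O_\tau)$ for every rule $\tau$. If $\tau\le\tau'$, then $\sigma(O_\tau)\subset\sigma(O_{\tau'})$. The same statements hold with $C$ replaced by a constant.
\end{lemma}

\begin{proof}
For a record $o$, let $j(o)$ be the smallest $j$ such that $b_j$ is at least the monitored time recorded in $o$. Put $\iota=j(O_\tau)$, so that $\iota\le\tau$. If $\iota<\tau$, then $b_\iota\ge C\wedge T$. Hence $O_\iota=O_\tau$ in all cases.

We have $\{\iota\le j\}=\{C\wedge T\le b_j\}\cup\{\tau\le j\}$. The first event is determined by $O_j$, and on its complement $H_j$ is a function of $O_j$. Thus $\iota$ is a stopping time of the filtration $\sigma(O_j)$, $j=0,\dots,m$. Since $\iota$ is a function of $O_\tau$, the stopped $\sigma$-field is $\sigma(O_\tau)$. It follows that $E(h\mid O_\tau)=E(h\mid O_j)$ on $\{\iota=j\}$. Take $s_h(o)=E(h\mid O_j=o)$ with $j=j(o)$. Finally, $\tau\le\tau'$ implies $\iota\le\iota'$.
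\end{proof}

Given $U$, the index $B$ is a rule. Therefore $E(h\mid U,O_B)=s_h(O_B)=E(h\mid O_B)$, and
\begin{equation}\label{lin}
\ip h{\I_ph}=E\,s_h(O_B)^2=\sum_jE\{p_j\,s_h(O_j)^2\}=\int_0^1\ip h{\I_{\tau_u}h}\,du .
\end{equation}
By \eqref{bound}, if $\I_ph=D$ then $\V(p)=\ip hD$. Optimizing \eqref{bound} over the scale of $h$ shows that $1/\V(p)$ is the infimum of $\ip h{\I_ph}$ subject to $\ip hD=1$.

Let $\mathcal H$ be the convex set of bounded $h$ with $E(h)=0$, $E(h\mid X,A)=E(h\mid X)$ and $\ip hD=1$. For any $h$, the function $r=E(h\mid X,A)-E(h\mid X)+E(h)$ is orthogonal to both $D$ and $h-r$, and it is a function of every record. Replacing $h$ by $h-r$ therefore preserves $\ip hD$ and lowers $\ip h{\I_ph}$ by $E(r^2)$. Since bounded functions are dense,
\begin{equation}\label{inf}
1/\V(p)=\inf_{h\in\mathcal H}\ip h{\I_ph}.
\end{equation}

\subsection*{A.2\quad Proof of Proposition~\ref{p1}}

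Write $Q=Q_\tau$, using a version that is jointly measurable in $u$ and the record. The $\sigma$-fields generated by $O_\tau(u)$ increase with $u$, and $Q(t)=D$. Put
\[
h_\tau=D+\int_{[0,t)}(D-Q)\,d\gamma ,
\]
which is a bounded function of $O_\tau(t)$. For $c\le t$, the martingale property of $Q$ gives
\[
E\{h_\tau\mid O_\tau(c)\}=Q(c)+\int_{[0,c)}\{Q(c)-Q(u)\}\,d\gamma(u)=\gamma(c)Q(c)-\int_{[0,c)}Q\,d\gamma .
\]
Assumption~\ref{a2} then gives $E(h_\tau\mid O_\tau)=\psi_\tau$.

Let $F_C$ be the conditional law of $C$ given $(X,A)$. On $[0,t)$ we have $\gamma(u)\,dF_C(u)=G(u+)\,d\gamma(u)$. Therefore
\[
\I_\tau h_\tau=E(\psi_\tau\mid W)=D+\int_{[0,t)}Q\gamma\,dF_C-\int_{[0,t)}Q(u)G(u+)\,d\gamma(u)=D .
\]
So $\psi_\tau$ is both a score and a gradient, and $\V_\tau=\ip{h_\tau}D$. This is the stated formula. Its range follows from $E[\{D-Q(u)\}^2\mid X,A]\le E(D^2\mid X,A)$ and $\gamma(t)\le1/g$. Monotonicity follows from Lemma~\ref{l1}. \qed

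\subsection*{A.3\quad Proofs of Theorem~\ref{t1} and Corollary~\ref{c1}}

The following lemma is the central step. Its proof is suggested by the dilation theorem of \citet{naimark}, applied to the inverses of the operators, but does not use that theorem.

\begin{lemma}\label{l2}
Let $g\le\J_1\le\dots\le\J_N\le1$ be self-adjoint operators on a Hilbert space, and let $\|D\|^2=\sigma^2$. Let $F_N$ be the empirical distribution function of the numbers $v_i=\ip D{\J_i^{-1}D}$. Then
\[
\sup_h\Big\{2\ip hD-\frac1N\sum_i\ip h{\J_ih}\Big\}\ \ge\ L:=\frac g{1-g}\int_{\sigma^2}^{\sigma^2/g}\frac{dv}{g+(1-g)F_N(v)} .
\]
\end{lemma}

\begin{proof}
Set $\J_0=g$ and $\J_{N+1}=1$, so that $v_0=\sigma^2/g$ and $v_{N+1}=\sigma^2$. Inversion reverses the operator order. Hence
\[
\Delta_\ell=\frac g{1-g}\,(\J_{\ell-1}^{-1}-\J_\ell^{-1}),\qquad \ell=1,\dots,N+1,
\]
are positive operators that sum to the identity. Let $a_{i\ell}=1$ for $\ell\le i$ and $a_{i\ell}=g$ for $\ell>i$. Telescoping gives
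\begin{equation}\label{tele}
\J_i^{-1}=\sum_\ell\Delta_\ell/a_{i\ell}.
\end{equation}
Put
\[
d_\ell=\ip D{\Delta_\ell D}=\frac{g(v_{\ell-1}-v_\ell)}{1-g},\qquad w_\ell=\frac1N\sum_{i=1}^Na_{i\ell}.
\]
For $v_\ell<v<v_{\ell-1}$ we have $g+(1-g)F_N(v)=w_\ell$. Thus $L=\sum_\ell d_\ell/w_\ell$.

Take $h=\sum_\ell\Delta_\ell D/w_\ell$, so that $\ip hD=L$. Fix $i$ and let $f=\J_ih$. The Cauchy--Schwarz inequality and \eqref{tele} give
\[
\ip hf=\sum_\ell\frac{\ip{\Delta_\ell^{1/2}D}{\Delta_\ell^{1/2}f}}{w_\ell}
\le\Big(\sum_\ell\frac{a_{i\ell}\,d_\ell}{w_\ell^2}\Big)^{1/2}\ip f{\J_i^{-1}f}^{1/2}.
\]
Both $\ip hf$ and $\ip f{\J_i^{-1}f}$ equal $\ip h{\J_ih}$. Hence $\ip h{\J_ih}\le\sum_\ell a_{i\ell}d_\ell/w_\ell^2$. The average of the right side over $i$ is $L$, so the expression in braces is at least $2L-L$.
\end{proof}

\emph{The lower bound.} The operators $\I_\tau$ may be singular, so we enlarge the experiment by revealing $W$ whenever $C\ge t$. Its information operator is
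\[
\J_\tau h=G(t)h+E\{I(C<t)s_h(O_\tau)\mid W\},
\qquad
\ip h{\J_\tau h}=E\{I(C\ge t)h^2+I(C<t)s_h(O_\tau)^2\}.
\]
Because $C$ is part of the record, Jensen's inequality and Lemma~\ref{l1} show that
\[
g\le\J_\tau\le1,\qquad \I_\tau\le\J_\tau,\qquad \J_\tau\le\J_{\tau'}\quad(\tau\le\tau').
\]
The function $h_\tau$ of Section~A.2 is already observed when $C\ge t$. Hence $\J_\tau h_\tau=\I_\tau h_\tau=D$, and
\begin{equation}\label{same}
\ip D{\J_\tau^{-1}D}=\V_\tau .
\end{equation}
By \eqref{lin} and monotonicity, $\I_p\le N^{-1}\sum_{i=1}^N\J_{\tau_{i/N}}$. Apply Lemma~\ref{l2} to these $N$ operators. Since $u\mapsto\V_{\tau_u}$ is monotone, $|F_N-F|\le1/N$. Letting $N\to\infty$ gives $\V(p)\ge\underline\V(p)$.

\emph{The upper bound.} If $\ip hD=1$, then $\ip h{\I_{\tau_u}h}\ge1/\V_{\tau_u}$ for each $u$. Integrating over $u$ and using \eqref{lin} and \eqref{inf} gives $\V(p)\le\overline\V(p)$.

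\emph{The constant.} Let $w=g+(1-g)F$, and let all integrals in $v$ run over $[\sigma^2,\sigma^2/g]$. Then
\[
\frac1{\overline\V(p)}=\frac g{\sigma^2}+\int\frac{F(v)}{v^2}\,dv=\frac1{1-g}\int\frac{w(v)}{v^2}\,dv .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\underline\V(p)}{\overline\V(p)}=\frac g{(1-g)^2}\int\frac{dv}{w}\int\frac{w\,dv}{v^2}\ \ge\ \frac g{(1-g)^2}\Big(\int\frac{dv}v\Big)^2=\frac1{\kappa(g)} .
\]
This proves Theorem~\ref{t1}.

The first inequality of Corollary~\ref{c1} holds because a harmonic mean is at most the arithmetic mean. For the second, $\int_0^1\V_{\tau_u}du=\sigma^2+\int(1-F)\,dv$, which gives
\[
\int_0^1\V_{\tau_u}\,du-\underline\V(p)=\int\frac{1+g-w-g/w}{1-g}\,dv .
\]
The integrand vanishes outside $[\V_m,\V_0]$, where $w$ equals $g$ or $1$. Its maximum is $(1-g^{1/2})/(1+g^{1/2})$, attained at $w=g^{1/2}$. \qed

\subsection*{A.4\quad Proof of Proposition~\ref{p2}}

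By Lemma~\ref{l1}, $Q_\tau=Q_j$ on $\{\tau=j\}$. Hence $\V_\tau+\lambda K_\tau=\sigma^2+E\Upsilon_\tau$. By finite-horizon optimal stopping \citep{crs}, its minimum over $\tau$ is $\varphi(\lambda)=\sigma^2+E\,\Xi_0$, and is attained at $\min\{j:\Xi_j=\Upsilon_j\}$.

The function $\varphi$ is concave and at least $\sigma^2+\lambda k_{\min}$. So $\varphi(\lambda)^2/(4\lambda)$ is continuous on $(0,\infty)$, diverges at both ends, and has a minimizer $\lambda^\circ$. For any rule $\tau$, take $\lambda=\V_\tau/K_\tau$. Then
\[
\V_{\tau^\circ}K_{\tau^\circ}\le\frac{\varphi(\lambda^\circ)^2}{4\lambda^\circ}\le\frac{(\V_\tau+\lambda K_\tau)^2}{4\lambda}=\V_\tau K_\tau ,
\]
where the first step is the arithmetic--geometric mean inequality. \qed

\subsection*{A.5\quad Proof of Theorem~\ref{t2}}

\emph{Part (a).} Every rule satisfies $1/\V_\tau\le K_\tau/\R^\circ$. Integrating over $\tau_u$ gives $\overline\V(p)K(p)\ge\R^\circ$. Theorem~\ref{t1} then gives $\R^*\ge\R^\circ/\kappa(g)$. The other inequality holds because every rule is a randomized rule.

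\emph{Part (b), step 1: one submodel for all rules.} The randomized rules form a closed, bounded, convex subset of $L^2(P)^{m+1}$, which is therefore weakly compact. By \eqref{lin}, the function
\[
\Gamma(h,p)=\ip h{\I_ph}-K(p)/\R^*
\]
is affine and weakly continuous in $p$, and convex in $h\in\mathcal H$. The minimax theorem of \citet{fan} needs compactness only in the maximizing variable. With \eqref{inf} it yields
\[
\inf_{h\in\mathcal H}\max_p\Gamma(h,p)=\max_p\{1/\V(p)-K(p)/\R^*\}\le0 .
\]
Fix $\alpha>1/\R^*$. Since $K_\tau\ge k_{\min}$, there is $h\in\mathcal H$ such that
\begin{equation}\label{one}
E\,s_h(O_\tau)^2\le\alpha K_\tau\qquad\text{for every rule }\tau .
\end{equation}
Let $dP_\varepsilon=(1+\varepsilon h)\,dP$, and keep $G$ fixed. The propensity score is unchanged because $E(h\mid X,A)=E(h\mid X)$. The variable $Y-\theta-D$ is a function of $(X,A)$ with conditional mean zero given $X$, so it is orthogonal to $h$. Hence $\theta(P_\varepsilon)=\theta+\varepsilon\ip hY=\theta+\varepsilon$.

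\emph{Step 2: the likelihood of a protocol.} Let $\zeta$ be the seed, and let $B_i$ be the stopping index of patient $i$. For a patient who is not enrolled, set $B_i=-1$, with an empty record and zero cost and score.

For each vector $\beta$, the event $\{B_i=\beta_i\text{ for all }i\}$ is determined by $\zeta$ and the records $O_{i,\beta_i}$. To see this, run the protocol forward in calendar time. Up to and including the first decision that departs from $\beta$, it consults only data contained in those records.

Split any expectation under $P_\varepsilon$ according to $\beta$, and condition on $\zeta$ and the records $O_{i,\beta_i}$. By independence across patients, the conditional mean of $\prod_i\{1+\varepsilon h(W_i)\}$ under $P$ is $\prod_i\{1+\varepsilon s_h(O_{i,\beta_i})\}$. So the likelihood ratio of the final data is
\[
\prod_i(1+\varepsilon s_i),\qquad s_i=s_h(O_{i,B_i}),\quad |s_i|\le\|h\|_\infty .
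\]
This is a bounded polynomial in $\varepsilon$, and we may differentiate twice under the expectation. When $\eta=|\varepsilon|\,\|h\|_\infty<1$, the Fisher information is therefore
\[
J(\varepsilon)=\sum_iE_\varepsilon\{s_i^2/(1+\varepsilon s_i)^2\}.
\]

\emph{Step 3: each patient follows a rule.} Condition on $\xi_i$, which consists of $\zeta$ and the variables $(W,C)$ of all other patients. It is independent of $(W_i,C_i)$, and it determines whether patient $i$ is enrolled. If so, let $\tau$ be the index that the protocol would produce if $C_i$ were $t_{\max}$. Its decision at review $j$ is a function of $\xi_i$ and that patient's $H_j$, so $\tau$ is a rule for each value of $\xi_i$.

The actual and hypothetical runs agree at all reviews before $C_i$, and later decisions do not change the record. Hence $O_{i,B_i}=O_{i,\tau}$. By \eqref{one},
\[
E_\varepsilon\frac{s_h(O_\tau)^2}{\{1+\varepsilon s_h(O_\tau)\}^2}
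=E\frac{s_h(O_\tau)^2}{1+\varepsilon s_h(O_\tau)}
\le\frac{\alpha K_\tau}{1-\eta}
\le\frac{\alpha\,E_\varepsilon k(O_\tau)}{(1-\eta)^2}.
\]
Averaging over $\xi_i$ and summing over $i$ gives $J(\varepsilon)\le\alpha M/(1-\eta)^2$.

\emph{Step 4: conclusion.} The van Trees inequality \citep{gl} bounds the Bayes mean squared error for $\varepsilon$ from below by the reciprocal of the mean Fisher information plus the information of the prior. The squared-cosine prior on $[-aM^{-1/2},aM^{-1/2}]$ has information $\pi^2M/a^2$. The supremum in (b) is therefore at least
\[
\big\{\alpha\,(1-aM^{-1/2}\|h\|_\infty)^{-2}+\pi^2/a^2\big\}^{-1}.
\]
Choose $\alpha$ close to $1/\R^*$, then $a$ large, then $M$ large. \qed

\subsection*{A.6\quad Proof of Theorem~\ref{t3}}

Let $t=t_{\max}=3$ and $b_m=1$; the other review times are chosen below. Let $A$, $C$ and $(R,T)$ be independent, with $\pr(A=1)=1/2$. Let $C=3$ with probability $g$, and otherwise let $C$ be uniform on $(1,2)$.

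With probability $1/2$ there is no recurrence and $T>3$. Otherwise $R$ falls in one of the cells $(b_{j-1},b_j]$, with $\pr(R\le b_j)=j/(m+j)$. Given the cell, $R$ is uniform on it, and $T$ is independently uniform on $(2+b_{j-1},2+b_j)$.

Here $D=(2A-1)\{2I(T\ge3)-1\}$ and $\sigma^2=1$. The martingale $D_j=E(D\mid H_j)$ equals $D$ on $\{R\le b_j\}$ and $(2A-1)j/m$ elsewhere. Thus $E(D_j^2)=j/m$. The increments $f_\ell=D_\ell-D_{\ell-1}$ are orthogonal, have variance $1/m$, and sum to $D$.

Each $f_\ell$ is a function of $A$ and the cell of $R$. The mortality record reveals the cell when $C=3$, so $f_\ell$ is then observed. When $C<3$, the record $O_j$ is equivalent to $(C,H_j)$, and $E(f_\ell\mid O_j)=f_\ell I(\ell\le j)$. For $B$ independent of the data, it follows that
\[
\I_pf_\ell=w_\ell f_\ell,\qquad w_\ell=g+(1-g)\pr(B\ge\ell),\qquad \V(p)=\frac1m\sum_{\ell=1}^m\frac1{w_\ell}.
\]
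In particular $\V_j=j/m+(1-j/m)/g$. Substituting these values in the definition of $\underline\V(p)$ gives the same sum, which proves (a). For $m=1$ and $w_1=g^{1/2}$, the last display of Section~A.3 shows that Corollary~\ref{c1} is attained.

Let the cost under cutoff $j$ be $g+c\,(b_j\wedge R\wedge T\wedge C)$. Its mean is
\[
K_j=g+c\sum_{\ell\le j}(b_\ell-b_{\ell-1})\bar\pi_\ell,\qquad
\bar\pi_\ell=\frac12\Big(\frac m{m+\ell-1}+\frac m{m+\ell}\Big).
\]
Choose $c(b_\ell-b_{\ell-1})=(1/\V_\ell-1/\V_{\ell-1})/\bar\pi_\ell$, with $c$ determined by $b_m=1$. Then $K_j=1/\V_j$ for all $j$.

Monitoring after recurrence changes neither information nor cost. So every rule is equivalent to a pair of arm-specific cutoffs $(j_0,j_1)$, and
\[
\V_\tau K_\tau=\tfrac14(\V_{j_0}+\V_{j_1})(1/\V_{j_0}+1/\V_{j_1})\ge1,
\]
with equality when $j_0=j_1$. Hence $\R^\circ=1$.

Now take $B$ uniform on $\{0,\dots,m\}$. Riemann sums give
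\[
\V(p)\to\frac{\log(1/g)}{1-g},\qquad K(p)=\frac1{\overline\V(p)}\to\frac{g\log(1/g)}{1-g}.
\]
The product tends to $1/\kappa(g)$. Together with Theorem~\ref{t2}(a), this proves (b). \qed

\subsection*{A.7\quad Proof of Proposition~\ref{p3}}

The construction of $h_\tau$, the bounds $g\le\J_\tau\le1$ and $\I_\tau\le\J_\tau$, and identity \eqref{same} use only the defining properties of a schedule. They therefore give operators $\I^i\le\J^i$ with $\ip D{(\J^i)^{-1}D}=\V^i$. The first inequality is proved as in Section~A.3.

Kantorovich's inequality states that $\ip D{\J D}\ip D{\J^{-1}D}\le\sigma^4(1+g)^2/(4g)$ whenever $g\le\J\le1$. Using the direction $h=D/\sigma^2$,
\[
\frac1\V\le\sigma^{-4}\sum_i\pi_i\ip D{\J^iD}\le\frac{(1+g)^2}{4g}\sum_i\frac{\pi_i}{\V^i}.
\]

For sharpness, let $t=3$ and $t_{\max}=4$. Let $A$, $I(T\ge3)$ and $\omega_1,\dots,\omega_N$ be independent fair coins. Let $T\in(2,4)$ be uniform on one of $2^{N+1}$ disjoint intervals, determined by $I(T\ge3)$ and $\omega$. Independently, let $C=4$ with probability $g$, and otherwise let $C$ be uniform on $(1,2)$. Schedule $i$ performs one test at time $1$, which reveals $I(T\ge3)$ if $\omega_i=1$ and is blank otherwise. Take $\pi_i=1/N$.

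The functions of $(A,I(T\ge3),\omega)$ form a space that is invariant under each $\I^i$, and $\I^i\ge g$ on it. The functions $\omega_iD$ and $(1-\omega_i)D$ are eigenvectors of $\I^i$, with eigenvalues $1$ and $g$. Thus $\V^i=(1+g)/(2g)$. Also
\[
N^{-1}\sum_i\I^iD=\{g+(1-g)\bar\omega\}D ,
\]
where $\bar\omega$ is the average of the $\omega_i$. Its $L^2$ distance from $(1+g)D/2$ tends to zero as $N\to\infty$. The inverse operator has norm at most $1/g$ on the invariant space, so $\V\to2/(1+g)$. The ratio $\V^i/\V$ tends to $(1+g)^2/(4g)$. \qed

\subsection*{A.8\quad Proof of Theorem~\ref{t4}}

\emph{The lists.} On each space of covariates, histories or records, fix a countable algebra that generates the Borel sets. Call a function \emph{simple} if it takes finitely many rational values on sets of that algebra. Simple functions are dense in $L^2$ of every probability law.

Describe a randomized rule by its stopping hazards $a_j(H_j)$, so that $p_j=a_j\prod_{\ell<j}(1-a_\ell)$ and $a_m=1$. The first list contains all candidates in which $\phi$, $q$ and the $a_j$ are simple and $a_j<1$ for $j<m$. The second contains all deterministic candidates with simple $\phi$ and $q$ and simple hazards valued in $\{0,1\}$. Write $v$ and $K$ for the variance of $\Phi$ and the mean cost of a candidate.

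\emph{Approximation.} We claim that $\inf vK\le\R^*$ over the first list, for each $P$. Given any $p$, mix it with the rule $\tau=m$, giving the latter a small rational weight $\delta$. The resulting rule $p'$ satisfies
\[
\V(p')\le\V(p)/(1-\delta),\qquad K(p')\le K(p)+\delta k_{\max},\qquad \I_{p'}\ge\delta g_0 .
\]
Let $h=\I_{p'}^{-1}D$, and take $\phi=s_h+\theta$ and $q=\mu_1/e_1+\mu_0/e_0$. Then $Y_q=D+\theta=E\{\phi(O_B)\mid W\}$. The bracket in \eqref{Phi} vanishes, so $v=\V(p')$.

For fixed $p'$, the variable $\Phi$ is $L^2$-continuous in $(\phi,q)$, because its weight is at most $1/(\delta g_0)$. So we may replace $\phi$ and $q$ by simple functions, with an arbitrarily small change in $v$. Next, the hazards of $p'$ before review $m$ lie in $[0,1-\delta]$. Approximate them in probability by simple functions with the same range. With $\phi$ and $q$ fixed and bounded, $v$ and $K$ converge by bounded convergence. This proves the claim.

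For the second list, start from $\tau^\circ$, $\phi=\psi_{\tau^\circ}+\theta$ and the same $q$. The bracket again vanishes. Approximate $\phi$ and $q$ by simple functions, and then approximate the stopping sets of $\tau^\circ$ by sets of the algebras. This gives $\inf vK\le\R^\circ$.

\emph{Selection.} At most $\log M$ candidates are retained, each with $|\Phi|\le\log M$. Every fixed candidate is retained for all large $M$. The record under any candidate can be generated from a pilot record and independent randomization. Hence, uniformly over all laws,
\begin{equation}\label{unif}
E\max\big(|\hat v-v|+|\hat K-K|\big)=O(M^{-1/4}\log^3M),
\end{equation}
where the maximum is over the retained candidates.

Let the subscript $s$ denote the selected candidate. Since $\hat K_s\ge k_{\min}$, the expected total cost is at most
\[
k_{\max}\lceil M^{1/2}\rceil+(M-M^{7/8})E(K_s/\hat K_s)\le M-M^{7/8}+O(M^{3/4}\log^3M).
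\]
This is at most $M$ for large $M$.

Given the pilot, $\hat\theta$ is an average of independent unbiased terms. Hence it is unbiased, and $M$ times its mean squared error is $\{1+o(1)\}E(v_s\hat K_s)$. Fix a candidate $c$. By the selection rule and \eqref{unif}, uniformly in $P'$,
\[
E_{P'}(v_s\hat K_s)\le E_{P'}(\hat v_c\hat K_c)+o(1)=v_c(P')K_c(P')+o(1).
\]
The variable $\Phi$ and the cost of candidate $c$ are bounded, so $v_cK_c$ is continuous in total variation. The limit superior in the theorem is therefore at most $v_c(P)K_c(P)$. Taking the infimum over $c$ completes the proof. \qed

\end{document}
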